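# SHARP LEARNING RATES FOR CLASSIFICATION WITH POLYNOMIAL KERNELS AND $l^1$-COEFFICIENT REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classifiers generated by $l^1$-coefficient regularization with polynomial kernels and a convex loss. For smoothness index $s$ and variance power $\alpha$, we prove the rate $m^{-2s/(n+2s(2-\alpha))}$ for $m$ samples on $[0,1]^n$, with a logarithmic factor only when $\alpha=1$. For $n=1$ the exponent is at least $8/5$ times that of Tong, Chen and Yang, and their lower bound on the marginal distribution is not needed. We also prove a matching lower bound: for the hinge loss on $[0,1]$, no choice of the degree and the regularization parameter gives a faster worst-case rate.

*Key words and phrases:* Classification, Coefficient regularization, Polynomial kernels, Learning rates, Lower bounds.

## 1. Introduction

Let $X=[0,1]^n$ and $Y=\{-1,1\}$. Let $\rho$ be a probability measure on $Z=X\times Y$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathrm E(y|x)$. A classifier $\mathcal C:X\to Y$ has misclassification error $\mathcal R(\mathcal C)=\mathrm{Prob}\{\mathcal C(x)\ne y\}$, which is least for the Bayes rule $f_c=\mathrm{sgn}(f_\rho)$. One wants to approach this minimum using independent samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$.

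**Definition 1.1.** A *classifying loss* is a convex function $V:\mathbb R\to[0,\infty)$ that has a negative derivative at $0$ and whose smallest zero is $1$.

The main example is the hinge loss $V_h(t)=\max\{1-t,0\}$.

The polynomial kernel of degree $d$ is $K(x,u)=K_u(x)=(1+x\cdot u)^d$. Its reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$ is the space $\mathcal P_d$ of polynomials of total degree at most $d$. Put

$$\mathcal H_{K,\mathbf z}=\mathrm{span}\{K_{x_i}\}_{i=1}^m,\qquad \Omega_{\mathbf z}(f)=\min\Big\{\sum_i|a_i|:f=\sum_ia_iK_{x_i}\Big\},$$

and $\mathcal E_{\mathbf z}(f)=\frac1m\sum_iV(y_if(x_i))$. For $\lambda>0$, the classifier under study is $\mathrm{sgn}(f_{\mathbf z,\lambda})$, where

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{1.1}$$

All our results hold for every measurable choice of minimizer.

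Tong, Chen and Yang [14, Theorem 4.1] analyzed (1.1) for $n=1$. They assume a bounded marginal density, smoothness of index $0<s\le1$, and a variance power $\alpha\in[0,1]$; these notions are recalled in Section 3. They also assume a condition $L_\tau$, with $\tau\ge1$: every interval of radius $r\le1$ centered in $X$ has mass at least $c_\tau r^\tau$. They bound the excess generalization error by $O(m^{-\gamma_0})$, where

$$\gamma_0=\min\Big\{\frac{2\tau-1}{(2-\alpha)(1+2\tau)},\ \frac{s}{1+2\tau}\Big\}.\tag{1.2}$$

We know of no later improvement for (1.1) under these assumptions.

Polynomial kernels with the penalty $\|f\|_K^2$ were treated by Zhou and Jetter [19] and, in several variables, in [13]. The papers [12, 18] give hinge-loss rates for other polynomial kernel schemes under a geometric noise condition. For least squares regression, Lin, Sun, Xu and Zeng [10] obtained almost optimal rates. They showed that the degree alone can control the capacity, so that $\lambda$ may be arbitrarily small, and we use this point of view.

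In Theorem 4.1 we remove $L_\tau$, allow every $n\ge1$ and $s>0$, and replace (1.2) by

$$\gamma=\frac{2s}{n+2s(2-\alpha)}.\tag{1.3}$$

For example, when $n=s=\alpha=1$ the exponent rises from at most $1/3$ to $2/3$. In Theorem 5.1 we show that $m^{-\gamma}$ is also a lower bound for (1.1) when $V=V_h$, $n=1$ and $s\le1$. That bound covers every $d$ and every $\lambda>0$, including degrees far above the sample size. For $\alpha<1$ the two theorems determine the best worst-case error of the scheme up to a constant factor.

## 2. Error Decomposition

Let $\mathcal E(f)=\int_ZV(yf(x))\,d\rho$ be the generalization error. As in [14], fix a minimizer $f_\rho^V$ of $\mathcal E$ over all measurable functions, chosen with values in $[-1,1]$. Let $\pi(f)=\max\{-1,\min\{f,1\}\}$, and write

$$\mathcal X(f)=\mathcal E(\pi(f))-\mathcal E(f_\rho^V)$$

for the excess generalization error. Since $V$ is nonincreasing on $(-\infty,1]$ and $V(1)=0$, we have $\mathcal E_{\mathbf z}(\pi(f))\le\mathcal E_{\mathbf z}(f)$ and $0\le\mathcal X(f)\le V(-1)$.

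In Sections 2–4, $C$ denotes constants depending only on $V,n,s,\alpha$, the parameter $\kappa$ below, and the constants in (3.1)–(3.3).

We first handle the hypothesis error [17], which arises because $\mathcal H_{K,\mathbf z}$ depends on the sample. The idea of reaching an $l^1$ scheme through a quadratic program is due to Wu and Zhou [16]. The following version needs no assumption on the sample.

**Proposition 2.1.** *For every $\mathbf z$, $q\in\mathcal H_K$ and $\delta>0$, there is $f\in\mathcal H_{K,\mathbf z}$ with*

$$\max_i|f(x_i)-q(x_i)|\le\delta,\qquad\Omega_{\mathbf z}(f)\le\frac{\|q\|_K^2}{4\delta}.$$

*Proof.* Let $f$ minimize $\|f\|_K^2$ over $\mathcal H_K$ under the linear constraints $|f(x_i)-q(x_i)|\le\delta$. The Karush–Kuhn–Tucker conditions give $f=\sum_ia_iK_{x_i}$ with $a_i(q(x_i)-f(x_i))=\delta|a_i|$. Hence

$$\delta\sum_i|a_i|=\langle f,q-f\rangle_K\le\|q\|_K^2/4.\qquad∎$$

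V. A. Markov's inequality [11] implies that a polynomial $P$ of degree at most $k$ on $[0,1]$ satisfies

$$\frac{\|P^{(j)}\|_\infty}{j!}\le\frac{(2k)^{2j}}{(2j)!}\|P\|_\infty\le\Big(\frac{ek}{j}\Big)^{2j}\|P\|_\infty,\qquad j\ge1.\tag{2.1}$$

**Lemma 2.1.** *If $q\in\mathcal P_d$ has degree at most $k$ in each variable, then $\|q\|_K\le e^{2nk}\|q\|_\infty$.*

*Proof.* The squared $K$-norm of a monomial is the reciprocal of a multinomial coefficient, so it is at most $1$. Apply (2.1) in each variable at the origin. The absolute values of the coefficients of $q$ then sum to at most $(\cosh2k)^n\|q\|_\infty$. ∎

**Definition 2.1.** Let $S_j$ be the partial sum of degree $j$ of the Legendre series on $[0,1]$. The *de la Vallée Poussin operator* $T_k$ on $X$ applies $\frac1k(S_k+\dots+S_{2k-1})$ in each variable.

Let $e_k(f)=\inf_{P\in\mathcal P_k}\|f-P\|_{L^1}$, where $L^1$ refers to Lebesgue measure.

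**Lemma 2.2.** *There is $\Lambda=\Lambda(n)$ such that $\|T_kf\|_\infty\le\Lambda\|f\|_\infty$ and $\|T_kf-f\|_{L^1}\le(1+\Lambda)e_k(f)$.*

*Proof.* By Gronwall's theorem [7], the Cesàro means $\sigma_k=\frac1k(S_0+\dots+S_{k-1})$ of the Legendre series have uniformly bounded Lebesgue constants. In one variable $T_k=2\sigma_{2k}-\sigma_k$, and the first claim follows by taking tensor products. The kernel of $T_k$ is symmetric, so its norm on $L^1$ has the same bound. Since $T_k$ reproduces $\mathcal P_k$, the second claim follows. ∎

We take $T_kf_\rho^V$ as the regularizing function.

**Theorem 2.1.** *Let $0<\kappa\le1$, $d\ge16n/\kappa$, $k=\lfloor\kappa d/(16n)\rfloor$ and $q=T_kf_\rho^V$. For every $\mathbf z$ and every $0<\lambda\le e^{-\kappa d}$,*

$$\begin{aligned}\mathcal X(f_{\mathbf z,\lambda})\le{}&\Big\{\mathcal X(f_{\mathbf z,\lambda})-2\big[\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))-\mathcal E_{\mathbf z}(f_\rho^V)\big]\Big\}\\&+2\big[\mathcal E_{\mathbf z}(q)-\mathcal E_{\mathbf z}(f_\rho^V)\big]+Ce^{-\kappa d/4}.\end{aligned}\tag{2.2}$$

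*Proof.* We have $q\in\mathcal P_d$, $\|q\|_\infty\le\Lambda$ and $\|q\|_K\le\Lambda e^{4nk}\le\Lambda e^{\kappa d/4}$. Take $f$ from Proposition 2.1 with $\delta=e^{-\kappa d/4}$. Then $\lambda\Omega_{\mathbf z}(f)\le\Lambda^2e^{-\kappa d/4}$. Since $V$ is Lipschitz on $[-\Lambda-1,\Lambda+1]$,

$$\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))\le\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\le\mathcal E_{\mathbf z}(q)+Ce^{-\kappa d/4}.$$

Rearranging gives (2.2). ∎

## 3. Error Analysis

We bound the first two terms on the right of (2.2) under three assumptions. For measurable $f:X\to[-1,1]$, put $g_f(z)=V(yf(x))-V(yf_\rho^V(x))$.

**Definition 3.1.** The marginal has *finite distortion* if, for some $\mathcal D<\infty$,

$$d\rho_X\le\mathcal D\,dx.\tag{3.1}$$

The function $f_\rho^V$ has *smoothness index* $s>0$ if

$$e_k(f_\rho^V)\le c_sk^{-2s}\quad\text{for all }k\ge1.\tag{3.2}$$

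The pair $(V,\rho)$ has *variance power* $\alpha\in[0,1]$ if

$$\mathrm Eg_f^2\le c_\alpha(\mathrm Eg_f)^\alpha\quad\text{for all measurable }f:X\to[-1,1].\tag{3.3}$$

**Remark 3.1.** Conditions (3.1) and (3.3) are those of [14]. The smoothness assumption there is $\omega_\varphi^2(f_\rho^V,r)=O(r^{2s})$, where $\varphi(x)=\sqrt{x(1-x)}$ and

$$\omega_\varphi^2(f,r)=\sup_{0<h\le r}\|f(\cdot+h\varphi)-2f+f(\cdot-h\varphi)\|_{L^1}.$$

The difference is taken to be zero when an argument leaves $[0,1]$. That assumption implies (3.2), by the Jackson inequality $e_k(f)\le C\omega_\varphi^2(f,1/k)$ for $k>2$ [6, Theorem 7.2.1].

### 3.1. Estimating $\mathcal E_{\mathbf z}(q)-\mathcal E_{\mathbf z}(f_\rho^V)$

**Proposition 3.1.** *Assume (3.1) and (3.2), and let $q$ be as in Theorem 2.1. For $t\ge1$, with confidence $1-e^{-t}$,*

$$\mathcal E_{\mathbf z}(q)-\mathcal E_{\mathbf z}(f_\rho^V)\le C(d^{-2s}+t/m).$$

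*Proof.* The left side is at most $\frac Cm\sum_i\xi(x_i)$, where $\xi=|q-f_\rho^V|\le\Lambda+1$. Since $\mathrm E\xi^2\le(\Lambda+1)\mathrm E\xi$, Bernstein's inequality gives $\frac1m\sum_i\xi(x_i)\le2\mathrm E\xi+Ct/m$ with the stated confidence. By Lemma 2.2, $\mathrm E\xi\le\mathcal D(1+\Lambda)c_sk^{-2s}\le Cd^{-2s}$. ∎

### 3.2. Estimating $\mathcal X(f)-2[\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho^V)]$

Let $N=\dim\mathcal P_d\le(2d)^n$. For a class $\mathcal G$ of functions on $Z$, write

$$\|\mathcal G\|_{\mathbf z}=\sup_{g\in\mathcal G}\Big|\mathrm Eg-\frac1m\sum_ig(z_i)\Big|.$$

**Lemma 3.1.** *Let $\Psi(z,w)$ be measurable in $z$, and continuous and monotone in $w$ for each $z$. Let $\mathcal G\subset\{z\mapsto\Psi(z,f(x)):f\in\mathcal P_d\}$. Suppose that $|g|\le F\le2$ and $\mathrm Eg^2\le\sigma^2$ for all $g\in\mathcal G$, and that $\mathrm EF^2\le L\sigma^2$ with $L\ge2$. Then, with an absolute constant $C$,*

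$$\mathrm E\|\mathcal G\|_{\mathbf z}\le C\Big(\sigma\sqrt{\frac{N\log L}m}+\frac{N\log L}m\Big).$$

*Proof.* For fixed $z$ and $u\in\mathbb R$, the set $\{f\in\mathcal P_d:u<\Psi(z,f(x))\}$ is empty, the whole space, or an open affine half-space. No $N+1$ half-spaces in $\mathbb R^N$ realize all membership patterns. So the subgraphs of $\mathcal G$ have VC dimension at most $N$.

We may assume $\sigma\le2$ and replace $F$ by $\max\{F,\sigma\}$, so that $\sigma^2\le\mathrm EF^2\le2L\sigma^2$. By [15, Theorem 2.6.7], for every probability measure $Q$ and $0<\eta<1$, the class is covered by $(C'/\eta)^{2N}$ balls of $L^2_Q$ of radius $\eta\|F\|_{L^2_Q}$. Here $C'\ge e$ is absolute. The class is also pointwise measurable, since $\Psi$ is continuous in $w$. For such a class, [4, Corollary 5.1] states the claimed inequality with $\log(C'\sqrt{\mathrm EF^2}/\sigma)$ in place of $\log L$. That quantity is at most $C\log L$. ∎

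Using a constant envelope $F$ here would cost a logarithm. For the 0–1 loss on binary VC classes with $0<\alpha<1$, Hanneke, Wang and Xu [8] recently removed the corresponding logarithm. We need a counterpart for general convex losses, and we derive it from the fact that (3.3) holds for all measurable $f$.

In the rest of this subsection we rescale $V$ so that $V(-1)=1$, and hence $|g_f|\le1$. This changes only the constants.

**Lemma 3.2.** *Assume (3.3) with $\alpha<1$. There are functions $F_\eta:Z\to[0,1]$, nondecreasing in $\eta>0$, such that for every measurable $f:X\to[-1,1]$,*

$$\mathrm EF_\eta^2\le C\eta^{\alpha/(1-\alpha)},\qquad\mathrm E\big[g_f^2\,\mathbf 1_{\{|g_f|>F_\eta\}}\big]\le\frac{\mathrm Eg_f}{\eta}.$$

*Proof.* For $w\in[-1,1]$, let $\mu(x,w)$ and $v(x,w)$ be the first and second moments of $V(yw)-V(yf_\rho^V(x))$ conditional on $x$. Both are continuous in $w$. By the minimality of $f_\rho^V$, we have $\mu(x,\cdot)\ge0$ for $\rho_X$-almost every $x$.

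The set $\{w\in[-1,1]:\mu(x,w)\le\eta v(x,w)\}$ is compact, contains $f_\rho^V(x)$, and grows with $\eta$. Let $a(x)$ and $b(x)$ be its least and greatest elements. They are measurable: for example, $b(x)\ge u$ exactly when $\min_{w\in[u,1]}(\mu-\eta v)(x,w)\le0$.

We have $\mathrm Eg_b\le\eta\mathrm Eg_b^2$. Substituting this in (3.3) gives $\mathrm Eg_b^2\le(c_\alpha\eta^\alpha)^{1/(1-\alpha)}$, and the same holds for $a$. Thus $F_\eta=\max\{|g_a|,|g_b|\}$ satisfies the first bound.

Since $V$ is monotone on $[-1,1]$, $F_\eta$ is nondecreasing in $\eta$, and $|g_f(z)|>F_\eta(z)$ forces $f(x)\notin[a(x),b(x)]$. At such points $v(x,f(x))\le\mu(x,f(x))/\eta$. Integration gives the second bound. ∎

For $m\ge3$, define

$$\bar m=\begin{cases}m,&\alpha<1,\\ m/\log m,&\alpha=1.\end{cases}$$

**Proposition 3.2.** *Assume (3.3). For $t\ge1$, with confidence $1-e^{-t}$, every $f\in\mathcal P_d$ satisfies*

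$$\mathcal X(f)-2\big[\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho^V)\big]\le C\Big(\frac{N+t}{\bar m}\Big)^{1/(2-\alpha)}.$$

*Proof.* Let $\mathcal G_r=\{g_{\pi(f)}:f\in\mathcal P_d,\ \mathcal X(f)\le r\}$. We claim that

$$\mathrm E\|\mathcal G_r\|_{\mathbf z}\le C\Big(\sqrt{\frac{r^\alpha N}{\bar m}}+\frac{r^{\alpha-1}N}{\bar m}\Big),\qquad\frac1m\le r\le2.\tag{3.4}$$

For $\alpha=1$, this is Lemma 3.1 with $F=1$ and $\sigma^2=c_\alpha r$.

For $\alpha<1$, put $J=\lceil\log_2(2/r)\rceil$ and $\eta_j=2^jr^{1-\alpha}$. Let $F^{(j)}=F_{\eta_j}$ for $0\le j\le J$, and let $F^{(J+1)}=1$. Write $[g]_j$ for the truncation of $g$ to $[-F^{(j)},F^{(j)}]$, with $[g]_{-1}=0$. Every $g\in\mathcal G_r$ decomposes as

$$g=\sum_{j=0}^{J+1}\big([g]_j-[g]_{j-1}\big).$$

The $j$th summand is a continuous nondecreasing function of $g(z)$, so it has the form required in Lemma 3.1. It has envelope $F^{(j)}$. Its second moment is at most $\sigma_j^2=(2+c_\alpha)2^{-j}r^\alpha$, by (3.3) for $j=0$ and by Lemma 3.2 for $j\ge1$.

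Moreover, $\mathrm E(F^{(j)})^2\le C2^{j\alpha/(1-\alpha)}r^\alpha$ for $j\le J$, and $\mathrm E(F^{(J+1)})^2=1\le2^Jr^\alpha$. So Lemma 3.1 applies to the $j$th summands with $\log L\le C(j+1)$. Summing over $j$,

$$\mathrm E\|\mathcal G_r\|_{\mathbf z}\le C\sum_{j=0}^{J+1}\Big(\sqrt{\frac{(j+1)2^{-j}r^\alpha N}m}+\frac{(j+1)N}m\Big).$$

Since $(J+2)^2\le Cr^{\alpha-1}$, this proves (3.4).

By Bousquet's inequality [3], with confidence $1-e^{-u}$,

$$\|\mathcal G_r\|_{\mathbf z}\le C\Big(\mathrm E\|\mathcal G_r\|_{\mathbf z}+\sqrt{\frac{r^\alpha u}m}+\frac um\Big)\le Cr(\sqrt\vartheta+\vartheta),\qquad\vartheta=\frac{N+u}{\bar m\,r^{2-\alpha}}.$$

Set $r_0=(M(N+t)/\bar m)^{1/(2-\alpha)}$ with a large constant $M$. If $r_0>1$, the proposition is trivial. Otherwise apply the last bound to each $r_l=2^lr_0\le2$, $l\ge0$, with $u=t+l+1$. Then $\vartheta\le2/M$. For $M$ large, with confidence $1-e^{-t}$ we get $\|\mathcal G_{r_l}\|_{\mathbf z}\le r_l/4$ for all these $l$.

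Given $f$, take the least $l$ with $\mathcal X(f)\le r_l$. Then

$$\mathcal X(f)-\big[\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho^V)\big]\le\frac{r_l}4\le\frac{\mathcal X(f)}2+\frac{r_0}4,$$

which gives the result. ∎

## 4. Learning Rate

**Theorem 4.1.** *Let $V$ be a classifying loss, and assume (3.1)–(3.3) on $X=[0,1]^n$. Fix $0<\kappa\le1$ and take*

$$d=\big\lceil\bar m^{1/(n+2s(2-\alpha))}\big\rceil,\qquad0<\lambda\le e^{-\kappa d},$$

*where $\bar m=m$ if $\alpha<1$ and $\bar m=m/\log m$ if $\alpha=1$. Then for all $m\ge3$ and $t\ge1$, with confidence $1-2e^{-t}$,*

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho^V)\le C\,t\,\bar m^{-\frac{2s}{n+2s(2-\alpha)}}.$$

*The constant depends only on $V,n,s,\alpha,\kappa,\mathcal D,c_s,c_\alpha$.*

*Proof.* If $d<16n/\kappa$, then $\bar m$ is bounded and the claim follows from $\mathcal X\le V(-1)$. Otherwise insert Propositions 3.1 and 3.2 into (2.2):

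$$\mathcal X(f_{\mathbf z,\lambda})\le C\Big[\Big(\frac{d^n+t}{\bar m}\Big)^{1/(2-\alpha)}+d^{-2s}+\frac tm+e^{-\kappa d/4}\Big].$$

For our choice of $d$, each term is at most $Ct\,\bar m^{-\gamma}$. ∎

The comparison inequalities recorded in [14, (2.2)] bound $\mathcal R(\mathrm{sgn}(f))-\mathcal R(f_c)$ by $\mathcal X(f)$ for the hinge loss, and by $C_V\sqrt{\mathcal X(f)}$ when $V''(0)>0$. They give the following consequence.

**Corollary 4.1.** *In the setting of Theorem 4.1, with confidence $1-2e^{-t}$,*

$$\mathcal R(\mathrm{sgn}(f_{\mathbf z,\lambda}))-\mathcal R(f_c)\le\begin{cases}Ct\,\bar m^{-\gamma},&V=V_h,\\ C\sqrt t\,\bar m^{-\gamma/2},&V''(0)>0.\end{cases}$$

**Remark 4.1.** By Remark 3.1, Theorem 4.1 applies whenever the distributional assumptions of [14, Theorem 4.1] hold. It also permits the choice $\lambda=e^{-4d}$ made there. For $n=1$, $s\le1$ and every $\tau$,

$$\gamma_0\le\max_{\theta}\min\Big\{\frac{1-2\theta}{2-\alpha},\theta s\Big\}=\frac s{2+s(2-\alpha)}\le\frac58\gamma.$$

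## 5. Sharpness of the Learning Rate

From now on $n=1$ and $V=V_h$. Let $\mathcal M(s,\alpha,A)$ be the set of distributions that satisfy (3.1) and (3.3) with $\mathcal D=c_\alpha=A$, for a minimizer $f_\rho^V$ with

$$\omega_\varphi^2(f_\rho^V,r)\le Ar^{2s},\qquad0<r\le1.$$

**Theorem 5.1.** *There is an absolute constant $A_0$ with the following property. For $0<s\le1$ and $0\le\alpha\le1$, there are $c>0$ and $m_0$ such that, for all $m\ge m_0$ and $A\ge A_0$,*

$$\inf_{d\ge1,\ \lambda>0}\ \sup_{\rho\in\mathcal M(s,\alpha,A)}\mathrm E\big[\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho^V)\big]\ge c\,m^{-\frac{2s}{1+2s(2-\alpha)}}.\tag{5.1}$$

The proof treats four ranges of $(d,\lambda)$. Throughout, $m$ is large in terms of $s$ and $\alpha$, and $c,C$ are positive absolute constants. Write

$$\hat f=f_{\mathbf z,\lambda},\qquad d_0=m^{1/(1+2s(2-\alpha))},\qquad\varepsilon=m^{-\gamma}=d_0^{-2s}=(d_0/m)^{1/(2-\alpha)}.$$

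In particular $d_0/m\le\varepsilon$. Comparison with $f=0$ in (1.1) gives

$$\mathcal E_{\mathbf z}(\hat f)+\lambda\Omega_{\mathbf z}(\hat f)\le1.\tag{5.2}$$

All distributions below have $f_\rho^V=f_c$ $\rho_X$-almost everywhere. Hence, for $|f|\le1$,

$$\mathcal X(f)=\int|f-f_c|\,|f_\rho|\,d\rho_X,\qquad\mathrm Eg_f^2=\int(f-f_c)^2d\rho_X.\tag{5.3}$$

### 5.1. Small degrees

Fix a $1$-periodic $C^2$ function $\psi:\mathbb R\to[-1,1]$ equal to $1$ on $[-\frac16,\frac16]$ and to $-1$ on $[\frac13,\frac23]$. For $0<\ell\le\frac12$ and $k\in\mathbb N$, let $f^*(x)=\psi(kx/\ell)$ on $[0,\ell]$ and $f^*=1$ on $[\ell,1]$. Let $\rho_X$ be uniform on $\{|f^*|=1\}$, and let $f_\rho=f^*/2$ on that set.

We may take $f_\rho^V=f^*$. Then (3.1) holds with $\mathcal D=2$, and (5.3) gives (3.3) with $c_\alpha=4$. For $r$ below an absolute constant, [6, Theorem 2.1.1] gives

$$\omega_\varphi^2(f^*,r)\le C\inf_{g\in C^2}\big(\|f^*-g\|_{L^1}+r^2\|\varphi^2g''\|_{L^1}\big).$$

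Taking $g=1$ and $g=f^*$, we obtain

$$\omega_\varphi^2(f^*,r)\le C\min\{\ell,k^2r^2\}\le C\ell^{1-s}k^{2s}r^{2s}.$$

For larger $r$ we use $\omega_\varphi^2\le4$. Thus $\rho\in\mathcal M(s,\alpha,A_0)$ for a suitable $A_0$ whenever $\ell^{1-s}k^{2s}\le C$.

Divide $[0,\ell]$ into $k$ equal cells. Call a cell *missed* if $\hat f\le\frac12$ throughout it or $\hat f\ge-\frac12$ throughout it. By (5.3), each missed cell contributes at least $\ell/(24k)$ to $\mathcal X(\hat f)$.

**Proposition 5.1.** *If $d\le d_0$ and $\lambda>0$, then $\mathrm E\mathcal X(\hat f)\ge c\varepsilon$ for some $\rho\in\mathcal M(s,\alpha,A_0)$.*

*Proof.* **Case $s<1$.** Take

$$\ell=\varepsilon,\qquad l=\lceil e^2d_0\sqrt\varepsilon\,\rceil,\qquad k=4l,\qquad\Delta=\ell/k.$$

Then $\ell^{1-s}k^{2s}\le C$, and $l\ge d_0^{1-s}$ grows as a power of $m$.

Suppose $L$ is the Lagrange interpolant of $\hat f$ at $j\ge l$ points of an interval $T\subset[0,1]$ of length at most $\varepsilon$. The remainder formula and (2.1) give

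$$\max_T|\hat f-L|\le\Big(\frac{ed\sqrt\varepsilon}{j}\Big)^{2j}\|\hat f\|_\infty\le e^{-2j}\|\hat f\|_\infty.\tag{5.4}$$

We first bound $\|\hat f\|_\infty$, by an estimate of Coppersmith–Rivlin type [5]. With probability at least $1-2\Delta^{-1}e^{-m\Delta/6}$, every grid interval $[i\Delta,(i+1)\Delta]\subset[0,1]$ contains samples of both labels. This probability tends to $1$, since $m\Delta\ge c\varepsilon^{-1/2}$. By (5.2), $y_i\hat f(x_i)\ge-m$ for all $i$. So on this event, by continuity, every grid interval contains a point where $|\hat f|\le m$.

Any $x\in[0,1]$ lies in an interval $T\subset[0,1]$ of length at most $3l\Delta\le\varepsilon$ that contains $2l$ consecutive grid intervals. Choose such a point in every second one. This gives nodes $t_1,\dots,t_l$ with $|t_i-t_j|\ge|i-j|\Delta$, and the interpolant at these nodes satisfies

$$|L(x)|\le m\sum_{i=1}^l\frac{(3l)^{l-1}}{(i-1)!\,(l-i)!}=m\frac{(6l)^{l-1}}{(l-1)!}\le m(6e)^l\le me^{3l}.$$

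By (5.4), $\|\hat f\|_\infty\le2me^{3l}$.

If $\hat f$ has at least $2l$ distinct zeros in $[0,\varepsilon]$, use $2l$ of them as nodes in (5.4). Then $|\hat f|\le2me^{-l}\le\frac12$ on $[0,\varepsilon]$, so every cell is missed. Otherwise at least half of the cells have no interior zero, and these cells are missed. In both cases $\mathcal X(\hat f)\ge\varepsilon/48$.

**Case $s=1$.** Now $\varepsilon=d_0^{-2}$ and $d_0^3\le m$. The $L^1$ Markov inequality [9] states that $\|P'\|_{L^1}\le C_0d^2\|P\|_{L^1}$ for $P\in\mathcal P_d$, with an absolute $C_0\ge1$. It implies $\|P\|_\infty\le2C_0d^2\|P\|_{L^1}$. Take

$$k=1,\qquad M=\lceil100C_0d_0^2\rceil,\qquad\ell=\frac1{200M}\ge c\varepsilon.$$

Partition $[0,1]$ into $M$ equal intervals $Q$. The probabilities of $Q\times\{1\}$ and $Q\times\{-1\}$ are within $\ell$ of $\frac3{4M}$ and $\frac1{4M}$, respectively. Since $M\le Cm^{2/3}$, Bernstein's inequality shows that, with probability tending to $1$, all the empirical frequencies are within $\frac1{100M}$ of these values. Also, some $x_i$ is at most $1/m$ with probability at least $1-1/e$. We work on the intersection of these events, which has probability at least $\frac12$.

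Put $g=\hat f-1$ and $g_-=\max\{-g,0\}$. The difference $V_h(y\hat f)-V_h(y)$ equals $g_-$ for $y=1$ and is at least $g$ for $y=-1$. On each $Q$, both $g$ and $g_-$ differ from their averages by at most $\int_Q|g'|$. Therefore

$$\mathcal E_{\mathbf z}(\hat f)-\mathcal E_{\mathbf z}(1)\ge\int_0^1\Big(\frac34g_-+\frac14g\Big)-\frac{2}{100}\|g\|_{L^1}-\frac2M\|g'\|_{L^1}\ge\frac15\|g\|_{L^1}.$$

For $x_i\le1/m$ we have $\|K_{x_i}-1\|_\infty\le2d/m\le2\varepsilon$. Comparison with $K_{x_i}$ in (1.1) now gives

$$\tfrac15\|g\|_{L^1}+\lambda\Omega_{\mathbf z}(\hat f)\le2\varepsilon+\lambda.$$

If $\lambda\le\varepsilon$, then $\|g\|_\infty\le30C_0$, and (2.1) gives $\|\hat f'\|_\infty\le60C_0d_0^2$. If $\lambda>\varepsilon$, then $\Omega_{\mathbf z}(\hat f)\le3$, so $|\hat f'(x)|\le3de^{dx}\le3ed_0$ on $[0,\ell]$. In both cases $\hat f$ varies by at most $1$ on $[0,\ell]$. The single cell is thus missed, and $\mathcal X(\hat f)\ge\ell/24$. ∎

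### 5.2. Large regularization parameters

Put $\kappa_0=1/500$.

**Proposition 5.2.** *If $d>d_0$ and $\lambda>e^{\kappa_0d}$, then $\mathrm E\mathcal X(\hat f)\ge\kappa_0/4$ for some $\rho\in\mathcal M(s,\alpha,A_0)$.*

*Proof.* Take $\rho_X$ uniform and $y\equiv1$, so that $\rho\in\mathcal M(s,\alpha,4)$. By (5.2), $|\hat f(x)|\le e^{dx}/\lambda\le\frac12$ on $[0,\kappa_0/2]$. Apply (5.3). ∎

For every smaller $\lambda$, the next lemma shows that the penalty cannot prevent overfitting near $x=1$. We use the standard majority polynomials

$$\Phi_j(t)=\sum_{i=j+1}^{2j}\binom{2j}{i}t^i(1-t)^{2j-i}.$$

They map $[0,1]$ into $[0,1]$. The quantity $(4t(1-t))^j$ bounds $\Phi_j(t)$ for $0\le t\le\frac12$, and bounds $1-\Phi_j(t)$ for $\frac12\le t\le1$.

**Lemma 5.1.** *Suppose all $x_i$ lie in $X_0=[\frac{23}{24},1]$, and let $d\ge24$ and $\lambda\le e^{\kappa_0d}$. If $\deg P\le\kappa_0d$ and $\|P\|_\infty\le e^{\kappa_0d}$, then*

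$$\mathcal E_{\mathbf z}(\hat f)\le\mathcal E_{\mathbf z}(P)+4e^{-\kappa_0d}.$$

*Proof.* Write $\|\cdot\|_{(a)}$ for the norm belonging to the kernel of degree $a$. Aronszajn's theorem on products of kernels [1] gives $\|fg\|_{(a+b)}\le\|f\|_{(a)}\|g\|_{(b)}$.

The polynomial $w(x)=((1+x)/2)^6$ satisfies $\|w\|_{(6)}=\frac18$, $\|1-w\|_{(6)}\le\frac98$, and $\frac78\le w\le1$ on $X_0$. Let $j=\lfloor d/24\rfloor$ and $W=\Phi_j(w)$. Then

$$\|W\|_{(12j)}\le4^j\Big(\frac9{64}\Big)^j=\Big(\frac9{16}\Big)^j,\qquad\max_{X_0}|1-W|\le\Big(\frac7{16}\Big)^j.$$

Both bounds are at most $2e^{-10\kappa_0d}$. By Lemma 2.1,

$$\|WP\|_K\le\|W\|_{(12j)}\|P\|_{(d-12j)}\le2e^{-7\kappa_0d}.$$

Also $|WP-P|\le2e^{-9\kappa_0d}$ on $X_0$.

Apply Proposition 2.1 to $WP$ with $\delta=e^{-\kappa_0d}$. It gives $f\in\mathcal H_{K,\mathbf z}$ with $|f(x_i)-P(x_i)|\le3e^{-\kappa_0d}$ for all $i$, and $\lambda\Omega_{\mathbf z}(f)\le e^{-12\kappa_0d}$. Since $V_h$ is $1$-Lipschitz, comparison with $f$ in (1.1) proves the lemma. ∎

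Fix two disjoint closed intervals of positive length in the interior of $X_0$, with $J$ to the left of $I$. For $0<p\le\frac12$ and $0<h\le1$, define $\rho^{p,h}$ as follows. Its marginal spreads mass $p$ uniformly on $I$ and mass $1-p$ uniformly on $J$. Its regression function is $h$ on $I$ and $1$ on $J$.

Here $f_\rho^V\equiv1$, and $\mathcal D$ is an absolute constant. For $|f|\le1$ and $u=1-f$, formula (5.3) gives

$$\int_Iu\,d\rho_X\le\min\{2p,\mathcal X(f)/h\},\qquad\int_Ju\,d\rho_X\le\min\{2,\mathcal X(f)\}.$$

Since $u^2\le2u$, condition (3.3) holds with

$$c_\alpha=4(1+p^{1-\alpha}h^{-\alpha}).\tag{5.5}$$

### 5.3. Intermediate degrees

We compare the amount of noise that the minimizer fits with the amount that a function of small error can fit. This way of bounding an empirical minimizer from below is in the spirit of [2].

**Proposition 5.3.** *There is an absolute $\theta_0\in(0,\frac12]$ such that, if $d_0<d\le\theta_0m$ and $\lambda\le e^{\kappa_0d}$, then $\mathrm E\mathcal X(\hat f)\ge c\varepsilon$ for some $\rho\in\mathcal M(s,\alpha,A_0)$.*

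*Proof.* Put $\theta=d/m$ and use $\rho^{p,h}$ with

$$p=\tfrac12(\theta/\theta_0)^{\alpha/(2-\alpha)},\qquad h=b\sqrt{\theta/p}.$$

The absolute constant $b\in(0,1]$ will be chosen independently of $\theta_0$. Let $\nu=\sqrt{p\theta}$. Then

$$\theta/p\le2\theta_0,\qquad hp=b\nu,\qquad\nu\ge\varepsilon/2,\qquad p^{1-\alpha}h^{-\alpha}\le(b\sqrt{2\theta_0})^{-1}.$$

By (5.5), $\rho^{p,h}\in\mathcal M(s,\alpha,A_0)$ for a suitable $A_0$.

*Step 1: the minimizer fits the noise.* Let $k=\lfloor\kappa_0d/4\rfloor$. Let $H_1,\dots,H_k\in\mathcal P_{2k-1}$ be the Hermite–Fejér basis at the Chebyshev nodes $t_l$ of $[0,1]$. Thus $H_l\ge0$ on $[0,1]$, $\sum_lH_l=1$ and $H_l(t_l)=1$; see [11]. Define

$$\zeta_l=\frac1m\sum_iy_iH_l(x_i)\mathbf 1_I(x_i).$$

At least $ck$ nodes lie in $I$. Bernstein's polynomial inequality gives $|H_l'|\le Ck$ on $I$. So for each such node, $H_l\ge\frac12$ on a subinterval of $I$ of length $c/k$. The variance $v_l$ of $yH_l\mathbf 1_I$ therefore satisfies

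$$v_l\ge(1-p)\,\mathrm E(H_l^2\mathbf 1_I)\ge cp/k,$$

uniformly in $h$. In particular $mv_l\ge1$ if $\theta_0$ is small.

The centered sum $\Sigma=m(\zeta_l-\mathrm E\zeta_l)$ has $\mathrm E\Sigma^2=mv_l$ and $\mathrm E\Sigma^4\le3(mv_l)^2+4mv_l\le7(mv_l)^2$. Hölder's inequality gives $\mathrm E|\Sigma|\ge\frac13\sqrt{mv_l}$. Since $\mathrm E|\Sigma|\le2m\mathrm E|\zeta_l|$, we obtain

$$\sum_l\mathrm E|\zeta_l|\ge ck\sqrt{\frac p{km}}\ge3b\nu,$$

where the last inequality fixes $b$.

Choose $x_*$ strictly between $J$ and $I$, and put $U(x)=\Phi_k((1+x-x_*)/2)$. Then $0\le U\le1$ on $[0,1]$, and $|U-\mathbf 1_I|\le e^{-ck}$ on $I\cup J$. The polynomial

$$P=1-U+U\sum_l\mathrm{sgn}(\zeta_l)H_l$$

has degree at most $4k$ and $\|P\|_\infty\le1$. Hence

$$\mathcal E_{\mathbf z}(1)-\mathcal E_{\mathbf z}(P)=\frac1m\sum_iy_i(P(x_i)-1)\ge\sum_l|\zeta_l|-\frac1m\sum_iy_i\mathbf 1_I(x_i)-2e^{-ck}.$$

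Let $G=\mathcal E_{\mathbf z}(1)-\mathcal E_{\mathbf z}(\pi(\hat f))$. By Lemma 5.1 and $d>d_0$,

$$\mathrm EG\ge3b\nu-hp-Ce^{-cd}\ge b\nu.\tag{5.6}$$

*Step 2: fitting the noise forces an error.* Write $u_f=1-\pi(f)$. For $0<\delta\le2$, let

$$\mathcal U_\delta=\Big\{y\,u_f\mathbf 1_I:f\in\mathcal P_d,\ \int_Iu_f\,d\rho_X\le\delta p\Big\}.$$

Apply Lemma 3.1 with $F=2\cdot\mathbf 1_I$, $\sigma^2=2\delta p$ and $L=4/\delta$. Since $\theta\le\nu\sqrt{2\theta_0}$, it gives

$$\mathrm E\|\mathcal U_\delta\|_{\mathbf z}\le C\nu\Big(\sqrt{\delta\log(4/\delta)}+\sqrt{\theta_0}\,\log(4/\delta)\Big).$$

Choose $\delta$, and then $\theta_0$, so small that the right side is at most $b\nu/2$.

The same bound gives $\mathrm E\|\mathcal U_2\|_{\mathbf z}\le C\nu$. Replacing $z_i$ by $z_i'$ changes $\|\mathcal U_2\|_{\mathbf z}$ by at most $\frac2m(\mathbf 1_I(x_i)+\mathbf 1_I(x_i'))$. By the Efron–Stein inequality, its variance is at most $8p/m\le8\nu^2$. Thus $\mathrm E\|\mathcal U_2\|_{\mathbf z}^2\le C\nu^2$.

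Let $B$ be the event $\int_Iu_{\hat f}\,d\rho_X>\delta p$. Labels on $J$ equal $1$, and every function in $\mathcal U_2$ has nonnegative mean. Therefore

$$G\le-\frac1m\sum_iy_iu_{\hat f}(x_i)\mathbf 1_I(x_i)\le\|\mathcal U_\delta\|_{\mathbf z}+\|\mathcal U_2\|_{\mathbf z}\mathbf 1_B.$$

By (5.6) and the Cauchy–Schwarz inequality, $b\nu\le b\nu/2+C\nu\sqrt{\mathrm{Prob}(B)}$. Hence $\mathrm{Prob}(B)\ge c$. On $B$ we have $\mathcal X(\hat f)\ge h\delta p=\delta b\nu\ge c\varepsilon$. ∎

### 5.4. Large degrees

In this range $\hat f$ can reproduce every label. We must rule out that it does so with narrow spikes that add little error. The $l^1$ penalty does this by limiting the number of zeros.

**Lemma 5.2.** *Let $0<x_1<\dots<x_m$, and let $S$ be the number of sign changes in $(y_1,\dots,y_m)$. For every $d$ and $\lambda>0$, either $\hat f\equiv0$ or $\hat f$ has at most $S$ distinct zeros in $(0,\infty)$.*

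*Proof.* We use a classical rule of signs of Descartes–Laguerre type: a nonzero function $F=\sum_ib_i(1+x_ix)^d$ has no more distinct positive zeros than $(b_i)$ has sign changes.

This is clear when $d=0$ or there is no sign change. Otherwise discard the zero coefficients and choose $v$ between two consecutive $x_i$ at which the sign changes. Then

$$\Big(\frac{F(x)}{(1+vx)^d}\Big)'=\frac d{(1+vx)^{d+1}}\sum_ib_i(x_i-v)(1+x_ix)^{d-1}.$$

The new coefficients have one sign change fewer. If the new sum vanishes identically, $F$ has no positive zero. If not, the rule follows by induction and Rolle's theorem.

Now write $\hat f=\sum_ia_iK_{x_i}\not\equiv0$ with $\sum_i|a_i|=\Omega_{\mathbf z}(\hat f)$. The optimality conditions for (1.1) give $\xi_j\in[0,1]$ such that $Q=\frac1m\sum_j\xi_jy_jK_{x_j}$ satisfies

$$Q(x_i)=\lambda\,\mathrm{sgn}(a_i)\quad\text{whenever }a_i\ne0.$$

In particular $Q\not\equiv0$, so the rule shows that $Q$ has at most $S$ positive zeros. Hence $(a_i)$ has at most $S$ sign changes. Applying the rule to $\hat f$ completes the proof. ∎

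**Proposition 5.4.** *If $d>\theta_0m$ and $\lambda\le e^{\kappa_0d}$, then $\mathrm E\mathcal X(\hat f)\ge c/\log^2m$ for some $\rho\in\mathcal M(s,\alpha,A_0)$.*

*Proof.* Use $\rho^{p,h}$ with $p=1/\log^2m$ and $h=\frac12$, which is admissible by (5.5). With probability $1-O(1/m)$, the $x_i$ are $m^{-3}$-separated and at most $2pm$ of them lie in $I$. On this event the labels, ordered by $x_i$, have $S\le4pm$ sign changes.

Let $t_1,\dots,t_S$ be the midpoints of the gaps where the label changes. With the appropriate sign, the polynomial

$$P(x)=\pm\prod_{j=1}^S\big(2m^3(x-t_j)\big)$$

satisfies $y_iP(x_i)\ge1$ for all $i$. For large $m$, we have $S\le\kappa_0d$ and $\|P\|_\infty\le(2m^3)^{4pm}\le e^{\kappa_0d}$. Lemma 5.1 gives $\mathcal E_{\mathbf z}(\hat f)\le4e^{-\kappa_0d}<1/m$. Thus $y_i\hat f(x_i)>0$ for every $i$.

So $\hat f$ has a zero in each of the $S$ gaps, and by Lemma 5.2 it has no other positive zero. Let $\Gamma\subset I$ be the union of the gaps whose two endpoints are both labelled $-1$. Then $\hat f<0$ on $\Gamma$, and $\mathcal X(\hat f)\ge\frac12\rho_X(\Gamma)$.

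By exchangeability, a new point lies in $I$ and has sample points of $I$ on both sides with probability at least $p-\frac2{m+1}$. Its two neighbors are then both labelled $-1$ with probability $\frac1{16}$. Hence $\mathrm E\rho_X(\Gamma)\ge\frac1{16}(p-\frac2{m+1})$, and $\mathrm E\mathcal X(\hat f)\ge p/32-O(1/m)$. ∎

*Proof of Theorem 5.1.* Propositions 5.1–5.4 cover every pair $(d,\lambda)$. Each gives $\mathrm E\mathcal X(\hat f)\ge c\varepsilon$ once $m$ exceeds a threshold depending only on $s$ and $\alpha$. Take $A_0$ to be the largest of the absolute constants they require. ∎

Integrating the tail bound of Theorem 4.1 gives the matching upper estimate.

**Corollary 5.1.** *Let $0<s\le1$ and $A\ge A_0$. For $0\le\alpha<1$, the left side of (5.1) has exact order $m^{-2s/(1+2s(2-\alpha))}$. For $\alpha=1$ and large $m$, it lies between constant multiples of $m^{-2s/(1+2s)}$ and $(m/\log m)^{-2s/(1+2s)}$.*

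**Remark 5.1.** We do not know whether the logarithm at $\alpha=1$ is necessary. Theorem 5.1 concerns the excess generalization error of scheme (1.1), with $d$ and $\lambda$ fixed before sampling; it is not a minimax bound over all algorithms. Its distributions need not satisfy $L_\tau$, so it does not rule out faster rates on that smaller class.

## References

1. N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.*, **68** (1950), 337–404.
2. P. L. Bartlett and S. Mendelson, Empirical minimization, *Probab. Theory Related Fields*, **135** (2006), 311–334.
3. O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris*, **334** (2002), 495–500.
4. V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes, *Ann. Statist.*, **42** (2014), 1564–1597.
5. D. Coppersmith and T. J. Rivlin, The growth of polynomials bounded at equally spaced points, *SIAM J. Math. Anal.*, **23** (1992), 970–983.
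6. Z. Ditzian and V. Totik, *Moduli of Smoothness*, Springer, New York, 1987.
7. T. H. Gronwall, Über die Laplacesche Reihe, *Math. Ann.*, **74** (1913), 213–270.
8. S. Hanneke, H. Wang and M. Xu, Optimal learning under Tsybakov noise, arXiv:2608.08416, 2026.
9. E. Hille, G. Szegő and J. D. Tamarkin, On some generalizations of a theorem of A. Markoff, *Duke Math. J.*, **3** (1937), 729–739.
10. S. B. Lin, X. Sun, Z. Xu and J. Zeng, Model selection of polynomial kernel regression, arXiv:1503.02143, 2015.
11. T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, New York, 1990.
12. H. Z. Tong, A note on support vector machines with polynomial kernels, *Neural Comput.*, **28** (2016), 71–88.
13. H. Z. Tong, D. R. Chen and L. Z. Peng, Learning rates for regularized classifiers using multivariate polynomial kernels, *J. Complexity*, **24** (2008), 619–631.
14. H. Z. Tong, D. R. Chen and F. H. Yang, Classification with polynomial kernels and $l^1$-coefficient regularization, *Taiwanese J. Math.*, **18** (2014), 1633–1651.
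15. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
16. Q. Wu and D. X. Zhou, SVM soft margin classifiers: linear programming versus quadratic programming, *Neural Comput.*, **17** (2005), 1160–1187.
17. Q. Wu and D. X. Zhou, Learning with sample dependent hypothesis spaces, *Comput. Math. Appl.*, **56** (2008), 2896–2907.
18. J. Zeng, M. Wu, S. B. Lin and D. X. Zhou, Fast polynomial kernel classification for massive data, arXiv:1911.10558, 2019.
19. D. X. Zhou and K. Jetter, Approximation with polynomial kernels and SVM classifiers, *Adv. Comput. Math.*, **25** (2006), 323–344.
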